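# Trust Region Policy Optimisation under Partially Sequential Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous-agent trust region methods improve a team's return monotonically by letting each agent account for all the updates made before its own. We ask what is left of this guarantee when each agent sees only *some* of those updates. The answer depends on a single combinatorial parameter, the *neighbourhood complexity* $\nu$ of the graph that records who sees whom. For every such graph and every fixed discount factor, the least coefficient $\beta$ of an expected squared Hellinger penalty that guarantees improvement satisfies $1+\beta=\Theta(\sqrt\nu)$. The same holds for the KL penalty up to a logarithmic factor, which cannot be removed in general.

Partial information can therefore be much worse than none. Batches, sliding windows and planar networks admit a coefficient independent of the number $n$ of agents. Losing a fixed fraction of the updates at random raises it to $\Theta(\sqrt{n/\log n})$, the largest order possible. We also prove that truncating the compound policy ratio, or penalising the maximal KL-divergence, restores a guarantee independent of $n$ on every graph.

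## 1 Introduction

Trust region methods in reinforcement learning rest on a lower bound: the gain of a new policy is at least a surrogate objective minus a divergence penalty (Kakade & Langford, 2002; Schulman et al., 2015). Kuba et al. (2022) carried this principle over to cooperative multi-agent reinforcement learning (MARL). In their algorithms, HATRPO and HAPPO, agents update in turn, and each one multiplies the joint advantage by the policy ratios of all its predecessors. The agents' surrogates then add up exactly to the surrogate of the team.

This exactness costs $n$ rounds of updating and complete communication. It is therefore attractive to update in batches (Zhang et al., 2024), or to use the ratios of neighbours only (Zhao & Li, 2026). In a distributed implementation, updates may also arrive late or not at all. In all these cases an agent's objective involves a subset of its teammates, and the surrogates no longer add up. One might expect such schemes to lie between simultaneous and sequential updating, becoming safer as agents see more.

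In this paper, we show that they do not, and we determine the cost of every pattern of visibility. The relevant quantity is the number of *different views* that the team can hold of a group of agents, divided by the size of the group. Its maximum is the neighbourhood complexity $\nu$, and the penalty must grow as $\sqrt\nu$ (Theorem 2). For the upper bound, we compare a joint action with a noisy message about who has updated. For the lower bound, we let some agents' actions form an address that selects which other agent is rewarded.

We then show that random message loss attains the worst case, even for exact maximisers of the KL-penalised objective (Theorem 3). Finally, we give two safeguards that work for all patterns (Theorems 4 and 5).

## 2 Preliminaries

We first fix notation, then recall how monotonic improvement is certified, and then show why the certificate can fail.

### 2.1 Problem Formulation and Notation

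We consider a finite cooperative Markov game with agents $[n]=\{1,\dots,n\}$, a common reward $r$, and discount $\gamma\in[0,1)$. A joint policy $\boldsymbol\pi=\prod_i\pi^i$ has return $J(\boldsymbol\pi)$, advantage function $A_{\boldsymbol\pi}$, and state distribution $\rho^t_{\boldsymbol\pi}$ at time $t$. We put
$$\rho_{\boldsymbol\pi}=\sum_t\gamma^t\rho^t_{\boldsymbol\pi},\qquad \epsilon=\max_{s,\boldsymbol a}|A_{\boldsymbol\pi}(s,\boldsymbol a)|.$$
The current and new policies are $\boldsymbol\pi$ and $\bar{\boldsymbol\pi}$. Logarithms are natural.

**Assumption 1.** Policies give positive probability to every action.

For $S\subseteq[n]$, let $\boldsymbol\pi_S$ be the hybrid policy in which the agents of $S$ use their new policies and the others use their current ones. Write
$$\ell_i=\frac{\bar\pi^i(a^i|s)}{\pi^i(a^i|s)},\qquad \ell_S=\prod_{j\in S}\ell_j .$$
Agents are numbered in their order of updating.

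**Definition 1.** A *schedule* is a tuple $G=(S_1,\dots,S_n)$ with $S_i\subseteq[i-1]$. The set $S_i$ contains the agents whose updates agent $i$ sees. The surrogate of agent $i$ is
$$
L^i_G=\sum_s\rho_{\boldsymbol\pi}(s)\Big(\mathbb E_{\boldsymbol\pi_{S_i\cup\{i\}}}[A_{\boldsymbol\pi}]-\mathbb E_{\boldsymbol\pi_{S_i}}[A_{\boldsymbol\pi}]\Big)
=\sum_s\rho_{\boldsymbol\pi}(s)\,\mathbb E_{\boldsymbol\pi}\big[(\ell_i-1)\,\ell_{S_i}A_{\boldsymbol\pi}\big],\tag{1}
$$
where expectations are over the joint action at $s$.

The choice $S_i=[i-1]$ gives the surrogate of Kuba et al. (2022, Proposition 2). The choice $S_i=\emptyset$ gives simultaneous updates.

We use two divergences, $\mathrm{KL}(p,q)=\sum p\log(p/q)$ and the squared Hellinger distance $\mathrm H(p,q)=\sum(\sqrt p-\sqrt q)^2$. Both are subadditive over product distributions, and
$$\mathrm H\le\mathrm{KL},\qquad \|p-q\|_1^2\le4\,\mathrm H,\qquad \|p-q\|_1^2\le2\,\mathrm{KL}.$$
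For $D\in\{\mathrm H,\mathrm{KL}\}$, the expected and maximal divergences of agent $i$ are
$$D^\rho_i=\sum_s\rho_{\boldsymbol\pi}(s)D\big(\pi^i(\cdot|s),\bar\pi^i(\cdot|s)\big),\qquad D_i^{\max}=\max_sD\big(\pi^i(\cdot|s),\bar\pi^i(\cdot|s)\big).$$

### 2.2 Trust Region Guarantees

The surrogate of the team is $L=\sum_s\rho_{\boldsymbol\pi}(s)\mathbb E_{\bar{\boldsymbol\pi}}[A_{\boldsymbol\pi}]$. By the performance difference identity (Kakade & Langford, 2002), replacing $\rho_{\boldsymbol\pi}$ with $\rho_{\bar{\boldsymbol\pi}}$ in this expression gives exactly $J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)$.

**Theorem 1** (Schulman et al., 2015, Theorem 1). *Let $C=4\gamma\epsilon/(1-\gamma)^2$ and $\alpha=\max_s\frac12\|\boldsymbol\pi(\cdot|s)-\bar{\boldsymbol\pi}(\cdot|s)\|_1$. Then $J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)\ge L-C\alpha^2$.*

An agent that keeps its policy has surrogate zero and pays no penalty. Maximising a penalised surrogate over any class containing the current policy therefore yields a nonnegative value. Practical algorithms measure divergence in expectation over states, which leads to the following notion.

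**Definition 2.** A coefficient $\beta\ge0$ is *$D$-safe* for $(G,\gamma)$ if, in every game with discount $\gamma$ and for all $\boldsymbol\pi,\bar{\boldsymbol\pi}$,
$$L^i_G\ge\beta\epsilon D_i^\rho\ \text{ for all } i\quad\Longrightarrow\quad J(\bar{\boldsymbol\pi})\ge J(\boldsymbol\pi).$$
The infimum of the $D$-safe coefficients is denoted by $\beta_D(G,\gamma)$.

### 2.3 Limitations of the Advantage Decomposition

For the sequential schedule, the terms (1) telescope and $\sum_iL^i_G=L$. This is the advantage decomposition of Kuba et al. (2022), taken in expectation. For a general schedule,
$$
L-\sum_iL^i_G=\sum_s\rho_{\boldsymbol\pi}(s)\,\mathbb E_{\boldsymbol\pi}[R_GA_{\boldsymbol\pi}],\qquad R_G=\sum_i(\ell_{[i-1]}-\ell_{S_i})(\ell_i-1).\tag{2}
$$

The remainder can be large. Take one state, $\gamma=0$, actions $\pm1$, and $n=m+2^m$ agents with $m\ge4$. For this illustration we allow deterministic policies.

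- The first $m$ agents switch from $-1$ to $+1$.
- For each $T\subseteq[m]$, a later agent $y_T$ sees exactly $T$, and shifts its mean action from $0$ to $\theta$.
- The reward is the action of $y_T$, where $T$ is the set of the first $m$ agents who play $+1$.

Each of the $2^m$ later agents believes that it controls the reward, and claims a gain of $\theta$. The team gains $\theta$ only once. With $\theta^2=m2^{-m}$, the squared Hellinger distances sum to at most $3m$. The error exceeds this sum by a factor of order $\sqrt{n/\log n}$.

## 3 Partially Sequential Trust Region Learning

Subsection 3.1 bounds the remainder and states the learning procedure. Subsection 3.2 determines the penalty that the procedure needs.

### 3.1 An Approximate Decomposition for Every Schedule

In the example, a small group was seen in many different ways. The following parameter measures this effect. It is the directed version of a standard notion in structural graph theory (Reidl et al., 2019).

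**Definition 3.** The *trace* of a set $S$ on $X$ is $S\cap X$. The *neighbourhood complexity* of a schedule is
$$\nu(G)=\max_{\emptyset\ne X\subseteq[n]}\frac{\big|\{S_i\cap X: i\in[n]\}\big|}{|X|}\ \ge 1 .$$

**Lemma 1** (Approximate Decomposition). *Fix a state, and let $h=\sum_i\mathrm H(\pi^i(\cdot|s),\bar\pi^i(\cdot|s))$. For every schedule $G$,*
$$\mathbb E_{\boldsymbol\pi}|R_G|\le10\sqrt{\nu(G)}\;h .$$
*If $h\le3/4$, then also $\mathbb E_{\boldsymbol\pi}|R_G|\le10h$.*

The proof is in Appendix A. It treats $R_G$ as a martingale whose size depends on how many of the hybrids $\boldsymbol\pi_{S_i}$ can be told apart from one joint action. A joint action is no more informative about $S_i$ than the trace of $S_i$ on a random set of expected size at most $h$. Counting these traces produces $\nu$.

The lemma needs no bound on the policy ratios or on the number of actions. It applies to the following procedure.

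> **Algorithm 1: Partially Sequential Policy Iteration**
>
> Start from any joint policy in $\prod_i\Pi^i$, where $\Pi^i$ is the policy class of agent $i$, and repeat:
> 1. Compute $A_{\boldsymbol\pi}$ and $\epsilon$.
> 2. Take any order of the agents and any schedule $G$ for it.
> 3. For $i=1,\dots,n$, choose $\bar\pi^i\in\Pi^i$ to maximise $L^i_G$ minus a divergence penalty.
> 4. Set $\boldsymbol\pi\leftarrow\bar{\boldsymbol\pi}$.

Agent $i$ waits only for the agents of $S_i$, so step 3 can often run in parallel.

### 3.2 Theoretical Analysis

Our main result holds for each individual schedule.

**Theorem 2.** *Let $G$ be a schedule, $\nu=\nu(G)$, and $k=\max\{2,\max_i|S_i|\}$. In every game, for all $\boldsymbol\pi$ and $\bar{\boldsymbol\pi}$,*
$$
J(\bar{\boldsymbol\pi})\ge J(\boldsymbol\pi)+\sum_{i=1}^n\Big[L^i_G-\Big(10\sqrt\nu+\frac{12}{1-\gamma}\Big)\epsilon\,\mathrm H_i^\rho\Big].\tag{3}
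$$
*Moreover, for every $\gamma\in[0,1)$,*
$$
\frac{\sqrt\nu}{15}-1\le\beta_{\mathrm H}(G,\gamma)\le10\sqrt\nu+\frac{12}{1-\gamma},
$$
$$
\frac1{11}\sqrt{\frac{\nu}{\log 2k}}-1\le\beta_{\mathrm{KL}}(G,\gamma)\le\beta_{\mathrm H}(G,\gamma).
$$

The proof is in Appendices B and C.1. For fixed $\gamma$, a family of schedules thus has a common safe Hellinger coefficient *if and only if* its neighbourhood complexity is bounded. The lower bounds come from updates that decrease the return, so no other analysis can avoid them.

When $k$ is bounded, the KL threshold also has order $\sqrt\nu$. The other end of its range is attained too.

**Proposition 1.** *For fixed $\gamma$, there are schedules with $\nu\to\infty$ and $k\to\infty$ for which $\beta_{\mathrm{KL}}=\Theta(\sqrt{\nu/\log 2k})$.*

The proof is in Appendix C.2.

The updates behind the lower bounds of Theorem 2 are maximisers over specially chosen policy classes. The next result shows the same failure for a natural schedule and a natural class, namely all policies based on a local observation.

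**Theorem 3** (Random Loss). *Let each $j<i$ belong to $S_i$ independently with probability $p$, and suppose that*
$$\beta_0=\frac1{40}\sqrt{\frac{p(1-p)\,n}{\log 2n}}\ge1 .$$
*With probability at least $1-1/n$, the following holds for all $\gamma\in[0,1)$ and $\beta\in[1,\beta_0]$. There is a game with $n+1$ states, binary actions and one-bit local observations in which one iteration of Algorithm 1 strictly decreases the return. The iteration starts from uniform policies, uses the penalty $\beta\epsilon\,\mathrm{KL}^\rho_i$, and maximises exactly over all maps from observations to action distributions.*

The proof is in Appendix C.3. Every schedule with $n\ge4$ has $\nu\le n/\log_2n$ (Section 5). For fixed $p\in(0,1)$ and $\gamma$, both thresholds are therefore $\Theta(\sqrt{n/\log n})$ with high probability. Had the agents ignored every message, the coefficient $10+12/(1-\gamma)$ would have been safe.

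These failures occur because the expected penalty lets agents earn their gains in different states while all moving in one common state. The maximal penalty turns out to prevent this.

**Theorem 4.** *Let $G$ be any schedule, let $\epsilon>0$, and let $C'\ge C/2+12\epsilon/(1-\gamma)$. Suppose that $L^i_G\ge C'\,\mathrm{KL}_i^{\max}$ for all $i$. Then $W=\sum_i\mathrm{KL}^{\max}_i$ is at most $1/2$, and*
$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)\ge\frac{2\epsilon W}{1-\gamma}.$$

When $\gamma\ge6/7$ one may take $C'=C$, the coefficient used by Kuba et al. (2022). Their two guarantees then hold for arbitrary schedules.

**Corollary 1.** *Let $\gamma\ge6/7$ and $\eta>0$, and let $\Pi^i$ consist of all state-based policies whose action probabilities are at least $\eta$. Run Algorithm 1 with the penalty $C\,\mathrm{KL}_i^{\max}$ and any sequence of orders and schedules. Then the return never decreases, and every limit point is a Nash equilibrium with respect to the classes $\Pi^i$.*

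Both statements are proved in Appendix D.

## 4 Practical Algorithms

A maximum over states is rarely computable. We give two ways of keeping an expected penalty whose coefficient is independent of $n$. Neither requires an agent to know the rest of the schedule.

### 4.1 Truncating the Compound Ratio

Let $0\le b\le1\le B$, and let $\psi(z)$ be $z$ clipped to $[b,B]$. Define $L^{i,\psi}_G$ by replacing $\ell_{S_i}$ with $\psi(\ell_{S_i})$ in the last expression of (1).

**Theorem 5.** *For every schedule, every game, and all $\boldsymbol\pi,\bar{\boldsymbol\pi}$,*
$$
J(\bar{\boldsymbol\pi})\ge J(\boldsymbol\pi)+\sum_{i=1}^n\Big[L^{i,\psi}_G-\Big(20\sqrt B+\frac{12}{1-\gamma}\Big)\epsilon\,\mathrm H_i^\rho\Big].
$$
*The bound remains true with the KL-divergence, in either direction, in place of $\mathrm H$.*

The proof is in Appendix E. Truncation is usually regarded as accepting bias in exchange for lower variance. Under a schedule of large complexity, it also lowers the worst-case bias of the summed surrogates.

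### 4.2 Discarding Updates after a Gap

Alternatively, each agent can use only the longest initial segment $[j]$ of updates that it has received in full. Initial segments have at most $|X|+1$ traces on any set $X$. The resulting schedule has $\nu\le2$, so the coefficient $15+12/(1-\gamma)$ is safe whichever messages are lost.

### 4.3 Related Work

The sequential surrogate and its guarantees are due to Kuba et al. (2022). Wang et al. (2023) add an off-policy correction for preceding agents, and Zhang et al. (2024) extend it to batches. Their bounds involve products of total variation distances, and the sets of visible agents are nested.

Zhao & Li (2026) allow products of ratios over general neighbourhoods. They study the gradient at the current policy and the variance of its estimator. The effect found here is different, since it arises for finite steps with exact expectations.

Clipping the teammates' ratio was proposed by Wu et al. (2021). The closest result to Theorem 5 is the improvement bound of Le & Ta (2026), for the sequential schedule and $\psi(z)=\min(z,1)$. Its penalty is of the order of the squared sum of the agents' maximal total variation distances, which can be of order $n\sum_i\mathrm{KL}^{\max}_i$. Theorem 5 removes this factor $n$, replaces maxima by expectations, and covers all schedules.

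For simultaneous updates, Su & Lu (2022) give an improvement bound with square-root KL penalties. Cen et al. (2022) obtain a step size independent of $n$ for natural policy gradient in single-state identical-interest games, which anticipates the case $S_i=\emptyset$ of our upper bound. In asynchronous optimisation, partial views are known as inconsistent reads. Cheung et al. (2021) use adversarially chosen reads to limit the parallelism of coordinate descent. We know of no earlier characterisation of the trust region penalty for each pattern of reads.

Several of our tools are borrowed, and we prove the forms we need. Lemma 2 uses a martingale inequality of Burkholder & Gundy (1970), with the constant of Wang (1991). Lemma 3 is the second-moment form of the erasure comparison of Polyanskiy & Wu (2017; 2020). Lemma 4 uses a Hellinger chain inequality of the kind proved by Jayram (2009) and Foster et al. (2024). The rewards in the lower bounds adapt the address function of Boolean complexity.

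## 5 Examples and Results

We now evaluate Theorem 2 on concrete schedules, with $\gamma$ fixed.

| Schedule | $\nu$ | $1+\beta_{\mathrm H}$ |
|---|---|---|
| Simultaneous | $1$ | $\Theta(1)$ |
| Initial segments (sequential, batches, delayed in-order delivery) | $\le2$ | $\Theta(1)$ |
| Sliding window of any common length | $\le3$ | $\Theta(1)$ |
| Planar communication graph | $\le8$ | $\Theta(1)$ |
| Each update seen by at most $\Delta$ agents | $\le\Delta+1$ | $O(\sqrt{\Delta+1})$ |
| Each agent sees an interval, worst case | $\Theta(n^{1/2})$ | $\Theta(n^{1/4})$ |
| Each agent sees at most $k$ updates, $k$ fixed, worst case | $\Theta(n^{1-1/k})$ | $\Theta(n^{1/2-1/(2k)})$ |
| Independent losses at a fixed rate, with high probability | $\Theta(n/\log n)$ | $\Theta(\sqrt{n/\log n})$ |

To verify the entries, fix $X$ with $|X|=m$.

**Bounded complexity.** Each element of $X$ enters and leaves a sliding window at most once, giving at most $2m+1$ traces. If every update has at most $\Delta$ readers, at most $\Delta m$ traces are nonempty.

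For planar graphs we use the standard count. Agents inside $X$ contribute at most $m$ traces, and at most $m+1$ traces have size below two. Choose one agent outside $X$ for each remaining trace. The traces of size two form a simple planar graph on $X$, so there are at most $3m$ of them. If there are $q$ larger traces, the edge bound for bipartite planar graphs gives $3q\le2(m+q)$. The total is at most $7m+1$.

**Growing complexity.** Sets of size at most $k$ have at most $\min\{n,(m+1)^k\}\le n^{1-1/k}(m+1)$ traces. This order is attained by taking $m=\lfloor(n/2)^{1/k}\rfloor$ and assigning one later agent to each $k$-subset of $[m]$. Intervals are counted in the same way as the case $k=2$.

Every schedule has at most $\min\{2^m,n\}$ traces, so $\nu\le n/\log_2n$ for $n\ge4$. Theorems 2 and 3 give the matching lower bounds in the last row.

In particular, letting each agent see just two teammates can require a coefficient of order $n^{1/4}$, for either divergence.

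## 6 Conclusion

We have determined how the monotonic improvement guarantee of heterogeneous-agent trust region learning depends on who sees whose update. With an expected Hellinger penalty, the cost of a schedule is the square root of its neighbourhood complexity. Delays that preserve the order of delivery are harmless, whereas random losses are as costly as any schedule can be. Truncated ratios and maximal penalties each remove this cost.

The results concern exact expectations and worst-case games. We have not optimised the constants or the horizon term, and the latter dominates the upper bound for small teams. How often the failure occurs on benchmark tasks is a question for experiments.

## References

- D. Burkholder and R. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica*, 1970.
- S. Cen, F. Chen and Y. Chi. Independent natural policy gradient methods for potential games: finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.
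- Y. K. Cheung, R. Cole and Y. Tao. Parallel stochastic asynchronous coordinate descent: tight bounds on the possible parallelism. *SIAM Journal on Optimization*, 2021.
- D. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. *NeurIPS*, 2024.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022. arXiv:2109.11251.
- B. G. Le and V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.
- Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
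- Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020. arXiv:1806.04195.
- F. Reidl, F. Sánchez Villaamil and K. Stavropoulos. Characterising bounded expansion by neighbourhood complexity. *European Journal of Combinatorics*, 2019.
- J. Schulman, S. Levine, P. Moritz, M. Jordan and P. Abbeel. Trust region policy optimization. *ICML*, 2015.
- K. Su and Z. Lu. Decentralized policy optimization. arXiv:2211.03032, 2022.
- G. Wang. Sharp inequalities for the conditional square function of a martingale. *Annals of Probability*, 1991.
- X. Wang, Z. Tian, Z. Wan, Y. Wen, J. Wang and W. Zhang. Order matters: agent-by-agent policy optimization. *ICLR*, 2023.
- Z. Wu, C. Yu, D. Ye, J. Zhang, H. Piao and H. H. Zhuo. Coordinated proximal policy optimization. *NeurIPS*, 2021.
- W. Zhang, W. Zhang, W. Hu and Y. Wang. B2MAPO: a batch-by-batch multi-agent policy optimization to balance performance and efficiency. arXiv:2407.15077, 2024.
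- Z. Zhao and S. Li. Aggregate in the advantage, not the ratio: a canonical-form analysis of cooperative multi-agent policy optimization. arXiv:2607.17924, 2026.

## Appendix A: Proof of the Approximate Decomposition

We fix a state and omit it from the notation. Put $h_i=\mathrm H(\pi^i,\bar\pi^i)$ and $h=\sum_ih_i$.

### A.1 Preliminary Results

**Lemma 2.** *If each $w_i$ is a function of $a^1,\dots,a^{i-1}$, then*
$$
\mathbb E_{\boldsymbol\pi}\Big|\sum_iw_i(\ell_i-1)\Big|\le2\sum_ih_i\,\mathbb E_{\boldsymbol\pi}|w_i|+2\sqrt2\;\mathbb E_{\boldsymbol\pi}\Big(\sum_ih_iw_i^2\Big)^{1/2}.
$$

*Proof.* Let $u_i=\sqrt{\ell_i}-1$, so that $\mathbb Eu_i^2=h_i$ and $\mathbb Eu_i=-h_i/2$. Split
$$\ell_i-1=(2u_i+h_i)+(u_i^2-h_i).$$
The second part is independent of $w_i$ and has mean absolute value at most $2h_i$. This accounts for the first term of the bound.

The first part has mean zero and variance at most $4h_i$. Hence $M_i=\sum_{j\le i}w_j(2u_j+h_j)$ is a martingale. For $\delta>0$, put $\sigma_i=(\delta+4\sum_{j\le i}h_jw_j^2)^{1/2}$, which is determined by $a^1,\dots,a^{i-1}$. Then
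$$
\mathbb E\frac{M_i^2}{\sigma_i}\le\mathbb E\frac{M_{i-1}^2+\sigma_i^2-\sigma_{i-1}^2}{\sigma_i}\le\mathbb E\frac{M_{i-1}^2}{\sigma_{i-1}}+2\,\mathbb E[\sigma_i-\sigma_{i-1}].
$$
Summing gives $\mathbb E[M_n^2/\sigma_n]\le2\,\mathbb E\sigma_n$. By Cauchy–Schwarz, $\mathbb E|M_n|\le\sqrt2\,\mathbb E\sigma_n$. Let $\delta\to0$. ∎

**Lemma 3** (Erasure Comparison). *Let $Z$ be a random subset of $[n]$ and $U$ a bounded random variable. Given $(U,Z)$, draw $\boldsymbol a\sim\boldsymbol\pi_Z$. Let $X$ be an independent random set that contains each $j$ independently with probability $\eta_j=1-(1-h_j/2)^2\le h_j$. Then*
$$\mathbb E\big[\mathbb E[U\mid\boldsymbol a]^2\big]\le\mathbb E\big[\mathbb E[U\mid X,Z\cap X]^2\big].$$

*Proof.* Let $Z_j=\mathbf 1[j\in Z]$. Let $e_j$ equal $Z_j$ if $j\in X$, and a blank otherwise. Observing all the $e_j$ is the same as observing $(X,Z\cap X)$. We replace $a^j$ by $e_j$ one coordinate at a time, and show that the second moment does not decrease.

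Condition throughout on $(e_1,\dots,e_{j-1},a^{j+1},\dots,a^n)$. For $c\in\{0,1\}$, let $\mu_c=\Pr(Z_j=c)$ and $v_c=\mathbb E[U\mid Z_j=c]$. We may assume $\mu_0\mu_1>0$, since otherwise neither observation is informative. Put
$$F=\mu_0v_0^2+\mu_1v_1^2,\qquad V=\mu_0\mu_1(v_0-v_1)^2 .$$
Given $Z_j$, the action $a^j$ is independent of $U$, with law $p=\pi^j$ if $Z_j=0$ and $q=\bar\pi^j$ if $Z_j=1$. Bayes' rule gives
$$
\mathbb E\big[\mathbb E[U\mid a^j]^2\big]=F-V\sum_a\frac{p(a)q(a)}{\mu_0p(a)+\mu_1q(a)},\qquad
\mathbb E\big[\mathbb E[U\mid e_j]^2\big]=F-V(1-\eta_j).
$$
By Cauchy–Schwarz, the sum is at least $(\sum_a\sqrt{p(a)q(a)})^2=1-\eta_j$. ∎

### A.2 Proof of Lemma 1

Assume $h>0$, and put $w_i=\ell_{[i-1]}-\ell_{S_i}$. Sums over $i$ below omit the agents with $h_i=0$.

**Step 1 (a testing problem).** Draw an agent $I$ with $\Pr(I=i)=h_i/h$, and an independent uniform sign $\xi$. Let $Z=[I-1]$ if $\xi=1$, and $Z=S_I$ otherwise. Draw $\boldsymbol a\sim\boldsymbol\pi_Z$. Its density with respect to $\boldsymbol\pi$ is
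$$\lambda=\sum_i\frac{h_i}{2h}(\ell_{[i-1]}+\ell_{S_i}).$$
For $U_i=\xi\,\mathbf 1[I=i]$, we have $\mathbb E[U_i\mid\boldsymbol a]=h_iw_i/(2h\lambda)$. Since $\mathbb E_{\boldsymbol\pi}\lambda=1$, Cauchy–Schwarz yields
$$
\Big(\mathbb E_{\boldsymbol\pi}\Big(\sum_ih_iw_i^2\Big)^{1/2}\Big)^2\le\sum_ih_i\,\mathbb E_{\boldsymbol\pi}\frac{w_i^2}{\lambda}=\sum_i\frac{4h^2}{h_i}\,\mathbb E\big[\mathbb E[U_i\mid\boldsymbol a]^2\big].\tag{4}
$$

**Step 2 (counting traces).** Apply Lemma 3 to each $U_i$. For fixed $X$, let $c_{i,T}=\mathbb E\big[U_i\mathbf 1[Z\cap X=T]\big]$. Then $|c_{i,T}|\in\{0,h_i/(2h)\}$ and $\sum_i|c_{i,T}|\le\Pr(Z\cap X=T)$. Summing over the traces $T$ of positive probability,
$$
\sum_i\frac{4h^2}{h_i}\sum_T\frac{c_{i,T}^2}{\Pr(Z\cap X=T)}=2h\sum_T\frac{\sum_i|c_{i,T}|}{\Pr(Z\cap X=T)}\le2h\,N(X).
$$
For $X\ne\emptyset$, $N(X)$ denotes the number of distinct traces on $X$ of all the sets $S_i$ and $[i-1]$. We set $N(\emptyset)=0$, which is valid because every $c_{i,T}$ vanishes when $X=\emptyset$.

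Thus (4) is at most $2h\,\mathbb EN(X)$. As $\mathbb E_{\boldsymbol\pi}|w_i|\le2$, Lemma 2 gives
$$\mathbb E_{\boldsymbol\pi}|R_G|\le4h+4\sqrt{h\,\mathbb EN(X)}.\tag{5}$$

**Step 3 (the two bounds).** On a nonempty $X$, the sets $S_i$ have at most $\nu|X|$ traces. These include the empty trace, because $S_1=\emptyset$. Initial segments add at most $|X|$ others. Hence $\mathbb EN(X)\le(\nu+1)h$, and (5) is at most $4(1+\sqrt2)\sqrt\nu\,h\le10\sqrt\nu\,h$.

For every schedule we also have $N(X)\le2^{|X|}\mathbf 1[X\ne\emptyset]$. Therefore
$$\mathbb EN(X)\le\prod_j(1+\eta_j)-\prod_j(1-\eta_j)\le2\sum_{q\text{ odd}}\frac{h^q}{q!}=2\sinh h .$$
For $h\le3/4$ this is at most $2.2h$, and $4+4\sqrt{2.2}<10$. ∎

## Appendix B: The Upper Bounds in Theorem 2

**Lemma 4.** *For all joint policies, $\displaystyle|J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)-L|\le\frac{12\epsilon}{1-\gamma}\sum_i\mathrm H^\rho_i$.*

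*Proof.* Define
$$H(s)=\mathrm H(\boldsymbol\pi(\cdot|s),\bar{\boldsymbol\pi}(\cdot|s)),\qquad e_t=\sum_s\rho^t_{\boldsymbol\pi}(s)H(s),\qquad\delta_t=\mathrm H(\rho^t_{\boldsymbol\pi},\rho^t_{\bar{\boldsymbol\pi}}).$$
We first show that
$$\delta_t\le6\sum_{\tau<t}e_\tau.\tag{6}$$

Fix $t$, and put $u=\sqrt{\ell_{[n]}}-1$. Define $g_t=0$ and
$$1-g_\tau(s)=\mathbb E\big[(1+u)(1-g_{\tau+1}(s'))\big],$$
where the expectation is over one transition from $s$ under $\boldsymbol\pi$. Then $g_\tau\in[0,1]$. Moreover, $2\,\mathbb Eg_0(s_0)$ is the squared Hellinger distance between the two laws of the trajectory up to $s_t$. By data processing, it is at least $\delta_t$.

Write $g'=g_{\tau+1}(s')$ and $V=\operatorname{Var}(g')$. Since $\mathbb Eu=-H(s)/2$, $\mathbb Eu^2=H(s)$ and $g'\ge0$,
$$g_\tau(s)\le\mathbb Eg'+H(s)/2+\sqrt{H(s)V}.$$
The function $\phi(x)=x+x^2/2$ is increasing and 2-Lipschitz on $[0,1]$, and $\phi(\mathbb Eg')=\mathbb E\phi(g')-V/2$. Hence
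$$\phi(g_\tau(s))\le\mathbb E\phi(g')-V/2+H(s)+2\sqrt{H(s)V}\le\mathbb E\phi(g')+3H(s).$$
Iterating, and using $g_0\le\phi(g_0)$, proves (6).

Now let $\bar A(s)=\mathbb E_{\bar{\boldsymbol\pi}}[A_{\boldsymbol\pi}]$. Because $\mathbb E_{\boldsymbol\pi}[A_{\boldsymbol\pi}]=0$, we have $|\bar A(s)|\le\epsilon\min\{1,2\sqrt{H(s)}\}$. With $v=\sqrt{\rho^t_{\bar{\boldsymbol\pi}}}-\sqrt{\rho^t_{\boldsymbol\pi}}$, write $\rho^t_{\bar{\boldsymbol\pi}}-\rho^t_{\boldsymbol\pi}=v^2+2v\sqrt{\rho^t_{\boldsymbol\pi}}$. Then
$$\Big|\sum_s(\rho^t_{\bar{\boldsymbol\pi}}-\rho^t_{\boldsymbol\pi})(s)\bar A(s)\Big|\le\epsilon\delta_t+4\epsilon\sqrt{\delta_te_t}\le\epsilon(2\delta_t+4e_t).$$
Multiply by $\gamma^t$ and sum. By the performance difference identity and (6),
$$|J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)-L|\le\epsilon\Big(\frac{12\gamma}{1-\gamma}+4\Big)\sum_t\gamma^te_t .$$
Subadditivity gives $\sum_t\gamma^te_t\le\sum_i\mathrm H^\rho_i$, which completes the proof. ∎

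By (2) and Lemma 1, $L\ge\sum_iL^i_G-10\sqrt\nu\,\epsilon\sum_i\mathrm H_i^\rho$. Combining this with Lemma 4 proves (3), and hence the upper bound on $\beta_{\mathrm H}$. Since $\mathrm H\le\mathrm{KL}$, every $\mathrm H$-safe coefficient is KL-safe. ∎

## Appendix C: Lower Bounds and Their Sharpness

The games of C.1 and C.3 have a common form. Actions are $\pm1$, and all states are absorbing. For disjoint nonempty sets of agents $X$ and $Y$, there is a state $s_*$ and a state $s_i$ for each $i\in X\cup Y$. The rewards are
$$
r(s_x,\boldsymbol a)=a^x\ \ (x\in X),\qquad r(s_y,\boldsymbol a)=-\tfrac14a^y\ \ (y\in Y),\qquad r(s_*,\boldsymbol a)=a^{f(\boldsymbol a^X)}.\tag{7}
$$
Here $f$ maps the actions of $X$ to an agent of $Y$. Where $f$ is undefined, the reward is zero.

The current policy will have mean reward zero in every state, so $A_{\boldsymbol\pi}=r$ and $\epsilon=1$. We specify the initial distribution by unnormalised weights. Returns, surrogates and expected divergences then share a positive factor, which we omit.

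The KL-divergence from the uniform distribution to the distribution with mean $z$ is $-\frac12\log(1-z^2)$. For $|z|\le1/2$, both divergences are therefore at most $z^2$.

### C.1 The Lower Bounds in Theorem 2

For $D=\mathrm H$, set $\zeta=0$ and $d=2$. For $D=\mathrm{KL}$, set $\zeta=1/(2k)$ and $d=\log2k$. In both cases $d\ge1$, and $d$ is the divergence from the point mass at $-1$ to the distribution that gives $-1$ probability $\zeta$.

We show that $\beta\ge1$ is not $D$-safe whenever
$$\nu>105\beta^2d .\tag{8}$$
This proves both lower bounds. Indeed, $\beta=\sqrt\nu/15$ and $\beta=\frac1{11}\sqrt{\nu/\log 2k}$ satisfy (8) in the respective cases, and the bounds are trivial when these values are below $1$.

**Step 1 (the game).** Let $X$ attain the maximum in Definition 3, and put $m=|X|$. Agents inside $X$ account for at most $m$ traces. There is thus a set $Y$, disjoint from $X$, of at least $(\nu-1)m$ agents with distinct traces on $X$. Define $f(\boldsymbol a^X)=y$ when $\{x\in X:a^x=1\}=S_y\cap X$. Put
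$$t=\frac1{2\beta},\qquad\theta=\frac1{10\beta},\qquad\Lambda=5\beta^2d .$$
Give weight $\Lambda$ to each $s_x$ with $x\in X$, and weight $1$ to every other state.

**Step 2 (the policies).** Currently, the agents of $X$ play $-1$ in $s_*$, and all other action distributions are uniform. The update makes the following changes and no others.

- Each $x\in X$ moves to mean $t$ in $s_x$, and plays $+1$ with probability $1-\zeta$ in $s_*$.
- Each $y\in Y$ moves to mean $\theta$ in both $s_y$ and $s_*$.

**Step 3 (every agent accepts).** Under every hybrid policy, the mean reward in $s_*$ lies in $[0,\theta]$. Thus, for $x\in X$,
$$L^x_G-\beta D^\rho_x\ge\Lambda t-\theta-\beta(\Lambda t^2+d)=\frac{\beta d}4-\theta>0 .$$
For $y\in Y$, the event $f=y$ has probability at least $1-k\zeta\ge1/2$ under $\boldsymbol\pi_{S_y}$ in $s_*$. Hence
$$L^y_G-\beta D^\rho_y\ge\frac\theta2-\frac\theta4-2\beta\theta^2=\frac\theta{20}>0 .$$
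The remaining agents have zero surrogate and zero divergence.

**Step 4 (the return falls).** By (8), $|Y|>100m\beta^2d+4$. Therefore
$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)\le m\Lambda t+\theta-\frac{|Y|\theta}4=\frac{100m\beta^2d+4-|Y|}{40\beta}<0 .$$

To meet Assumption 1, mix all current and new policies with the same small amount of the uniform policy. The current mean rewards remain zero, and agents that did not move still do not move. The strict inequalities persist by continuity. For KL, this uses the fact that the new policies already have full support. ∎

### C.2 Proof of Proposition 1

Let the first $m$ agents see nobody. For each pair $e=\{u,v\}\subset[m]$, add an agent $e$ with $S_e=[m]\setminus e$. For large $m$, we have $k=m-2$ and $\nu\ge(m-1)/2$.

Fix a state, and let $K=\sum_i\mathrm{KL}(\pi^i,\bar\pi^i)\ge h$. We show that
$$\mathbb E_{\boldsymbol\pi}|R_G|=O\big(K\sqrt{m/\log m}\big).$$
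With (2) and Lemma 4, this gives the required upper bound on $\beta_{\mathrm{KL}}$. Theorem 2 supplies the lower bound.

Lemma 1 covers $K\le3/4$, so assume $K>3/4$. Let $R_\emptyset$ be the remainder of the simultaneous schedule, which has $\nu=1$. Then $R_G=R_\emptyset+\sum_e(1-\ell_{S_e})(\ell_e-1)$. Put $z_u=1/\ell_u$, so that $\ell_{S_e}=\ell_{[m]}z_uz_v$. Lemmas 1 and 2 give
$$\mathbb E_{\boldsymbol\pi}|R_G|\le O(K)+2\sqrt2\;\mathbb E_{\bar{\boldsymbol\pi}}\Big(\sum_{e=\{u,v\}}h_ez_u^2z_v^2\Big)^{1/2}.$$

Let $T=m^{1/5}$ and $p_u=\Pr_{\boldsymbol\pi}(z_u>T)=\mathbb E_{\bar{\boldsymbol\pi}}\big[z_u\mathbf 1[z_u>T]\big]$. Since $\ell-1-\log\ell\ge0$,
$$\mathrm{KL}(\pi^u,\bar\pi^u)=\mathbb E_{\boldsymbol\pi}[\ell_u-1-\log\ell_u]\ge p_u(\log T-1).$$
Consequently, $P=\sum_up_u^2$ satisfies $P\le\min\{m,K/(\log T-1)\}$.

Now use $z_u\le T+z_u\mathbf 1[z_u>T]$, the triangle inequality in $\ell^2$, and independence. The last expectation is at most
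$$
T^2\sqrt K+T\sum_up_u\Big(\sum_{e\ni u}h_e\Big)^{1/2}+\sum_{e=\{u,v\}}p_up_v\sqrt{h_e}\ \le\ T^2\sqrt K+T\sqrt{2PK}+P\sqrt K .
$$
The first two terms are $O(m^{2/5}K)$. The third is at most $K\sqrt{m/(\log T-1)}$, because a minimum is at most the geometric mean. ∎

### C.3 Proof of Theorem 3

**Step 1 (distinct views).** The hypothesis implies $n\ge6400$. Let $m=\lfloor n/25\rfloor\ge n/26$, $X=[m]$ and $Y=[n]\setminus X$. Put
$$\Delta=p(1-p)m\ge61\beta_0^2\log2n .$$
For distinct $y,y'\in Y$, the size of $(S_y\triangle S_{y'})\cap X$ is binomial with mean $2\Delta$. By Chernoff's bound and a union bound, all these sizes are at least $\Delta$, except with probability at most $n^2e^{-\Delta/4}\le1/n$. Fix a schedule with this property, and fix $\beta\in[1,\beta_0]$.

**Step 2 (the game).** For $g\in(0,1]$, let $z(g)$ be the unique maximiser of $gz+\beta\log(1-z^2)$. It solves $z/(1-z^2)=g/(2\beta)$, so
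$$\frac{3g}{8\beta}\le z(g)\le\frac g{2\beta}.\tag{9}$$
Put $t=z(1)$. Let $\mu_y$ be the product law on $\{\pm1\}^X$ with mean $t$ on $S_y\cap X$ and mean zero elsewhere. Let $f(\boldsymbol a^X)$ be a maximiser of $\mu_y(\boldsymbol a^X)$ over $y\in Y$, with ties broken in a fixed way. Since $\frac12(\sqrt{1+t}+\sqrt{1-t})\le e^{-t^2/8}$,
$$
\mu_y(f\ne y)\le\sum_{y'\ne y}\sum_{\boldsymbol a^X}\sqrt{\mu_y(\boldsymbol a^X)\mu_{y'}(\boldsymbol a^X)}\le ne^{-\Delta t^2/8}\le\frac12 .
$$
The last step uses (9) and $61\cdot9>512$.

Take the rewards (7), with weight $1$ on every state. Agent $i$ observes only whether the state belongs to $\{s_*,s_i\}$.

**Step 3 (the exact updates).** Outside $\{s_*,s_i\}$, the action of agent $i$ has no effect, so its maximiser stays uniform there. If its mean action on $\{s_*,s_i\}$ is $z$, its objective has the form $g_iz+\beta\log(1-z^2)$.

An agent $x\in X$ sees no agent of $Y$. Both hybrids in its surrogate therefore have mean reward zero in $s_*$. Hence $g_x=1$, and $x$ moves to mean $t$.

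It follows that, for $y\in Y$, the law of $\boldsymbol a^X$ in $s_*$ under $\boldsymbol\pi_{S_y}$ is $\mu_y$. Thus $g_y=\mu_y(f=y)-\frac14\in[\frac14,\frac34]$. By (9), the new mean of $y$ lies between $3/(32\beta)$ and $1/(2\beta)$.

**Step 4 (the return falls).** Adding the contributions of the states $s_x$, $s_*$ and $s_y$,
$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)\le\frac{m+1}{2\beta}-\frac{3(n-m)}{128\beta}=\frac{67m+64-3n}{128\beta}<0 .\qquad∎$$

## Appendix D: Analysis of the Maximal Penalty

### D.1 Proof of Theorem 4

Write $\kappa_i=\mathrm{KL}_i^{\max}$ and $W_m=\sum_{i\le m}\kappa_i$. The ratio $\ell_{S_i}$ has mean one and is independent of $\ell_i$. By (1) and Pinsker's inequality, $L^i_G\le\epsilon\sqrt{2\kappa_i}/(1-\gamma)$. The hypothesis then gives $12\kappa_i\le\sqrt{2\kappa_i}$, so $\kappa_i\le1/72$.

We prove $W_m\le1/2$ by induction, starting from $W_0=0$. If $W_{m-1}\le1/2$, then $W_m\le3/4$. Apply the second part of Lemma 1 to the first $m$ agents. At every state,
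$$\mathbb E_{\boldsymbol\pi}\Big|\sum_{i\le m}\ell_{S_i}(\ell_i-1)\Big|\le\mathbb E_{\boldsymbol\pi}|\ell_{[m]}-1|+10W_m\le\sqrt{2W_m}+10W_m .$$
Summing the hypothesis over $i\le m$ now gives $12W_m\le\sqrt{2W_m}+10W_m$. Hence $W_m\le1/2$.

The second part of Lemma 1 therefore applies to the whole team at every state. In Theorem 1, Pinsker's inequality gives $\alpha^2\le W/2$. With (2), we obtain
$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)\ge C'W-\frac{10\epsilon W}{1-\gamma}-\frac{CW}2\ge\frac{2\epsilon W}{1-\gamma}.\qquad∎$$

### D.2 Proof of Corollary 1

If $\epsilon=0$ at some policy, the performance difference identity shows that $J$ is constant, and there is nothing to prove. Otherwise, $\epsilon$ is bounded away from zero on the compact policy space. By Theorem 4, the returns are nondecreasing. They are also bounded, so $W\to0$ along the iterations.

Let a subsequence of iterates converge to $\boldsymbol\pi_*$. Their successors converge to $\boldsymbol\pi_*$ as well. Passing to a further subsequence, we may assume that the order and schedule are constant. The objectives in step 3 of Algorithm 1 are continuous, and their maximal values tend to zero. Hence, for every $i$ and every $\pi^i\in\Pi^i$,
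$$\sum_s\rho_{\boldsymbol\pi_*}(s)\,\mathbb E_{\pi^i,\boldsymbol\pi_*^{-i}}[A_{\boldsymbol\pi_*}]\le C\max_s\mathrm{KL}\big(\pi^i_*(\cdot|s),\pi^i(\cdot|s)\big),$$
where $C$ is evaluated at $\boldsymbol\pi_*$.

Apply this inequality to the policy that equals $(1-t)\pi_*^i+t\pi^i$ at one state $s$ and $\pi^i_*$ elsewhere. The left side is linear in $t$, and the right side is $O(t^2)$. Thus $\mathbb E_{\pi^i,\boldsymbol\pi_*^{-i}}[A_{\boldsymbol\pi_*}]\le0$ at every state with $\rho_{\boldsymbol\pi_*}(s)>0$.

All policies of full support reach the same states. The performance difference identity therefore gives $J(\pi^i,\boldsymbol\pi_*^{-i})\le J(\boldsymbol\pi_*)$. ∎

## Appendix E: Proof of Theorem 5

Identity (2) holds for the truncated surrogates with the remainder
$$R^\psi=R_\emptyset+\sum_i\big(1-\psi(\ell_{S_i})\big)(\ell_i-1),$$
where $R_\emptyset$ is the remainder of the simultaneous schedule. For all $z\ge0$,
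$$|\psi(z)-1|\le|z-1|,\qquad|\psi(z)-1|\le|\min(z,B)-1|\le(1+\sqrt B)\,|\sqrt z-1| .$$
At a fixed state, subadditivity gives $\mathbb E_{\boldsymbol\pi}(\sqrt{\ell_{S_i}}-1)^2\le h$. The weights $w_i=1-\psi(\ell_{S_i})$ thus satisfy
$$\mathbb E_{\boldsymbol\pi}|w_i|\le2,\qquad \mathbb E_{\boldsymbol\pi}w_i^2\le(1+\sqrt B)^2h .$$
By Lemma 1, Lemma 2 and Jensen's inequality,
$$\mathbb E_{\boldsymbol\pi}|R^\psi|\le10h+4h+2\sqrt2(1+\sqrt B)h\le20\sqrt B\,h .$$
Summing over states and applying Lemma 4 proves the bound. The KL versions follow because $\mathrm H$ is symmetric and $\mathrm H\le\mathrm{KL}$. ∎
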